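# A converse to the exactness of the cutting plane method for $p$-dispersion-sum problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tangent cutting plane method solves the $p$-dispersion-sum problem exactly when the distances are Euclidean. Since its cuts need only hold at binary points, it also works for some non-Euclidean distances. This paper asks how far from Euclidean such distances can be. We show that if the distances on $n$ locations are a power $r\in(0,2]$ of a metric and all tangent cuts are valid, then they agree with a Euclidean distance matrix up to a factor $O(\log^2(n/\min\{p,n-p\}))$. The factor is a constant whenever $p/n$ stays away from $0$ and $1$. The main step is a form of Schoenberg's theorem that is independent of the size of the matrix: if the negative type inequalities hold for integer coefficients bounded by $M$, and $M$ is large, then the matrix is Euclidean up to a factor $1+O(M^{-1/3})$.

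**Keywords:** Combinatorial optimization · $p$-dispersion problem · cutting planes · negative type · metric embeddings

## 1 Introduction

Dispersion problems ask for a prescribed number of locations that lie far apart. In the max-sum version (Kuby, 1987), we are given a metric $d$ on $n$ locations, an exponent $r\in(0,2]$ and an integer $1\le p\le n-1$. With $q_{ij}=d(i,j)^r$ and $Q=[q_{ij}]$, the problem is

$$
\max\ f(x)=\tfrac12\langle Qx,x\rangle\quad\text{s.t.}\quad x\in K:=\Big\{x\in\{0,1\}^n:\ \sum_{i=1}^n x_i=p\Big\}.\tag{PDSP}
$$

Call $Q$ a *Euclidean distance matrix* if $q_{ij}=\|v_i-v_j\|^2$ for some vectors $v_i$. This holds for every $r\in(0,2]$ when $d$ is Euclidean (Schoenberg, 1937). Call a vector *balanced* if its entries sum to zero. By Schoenberg (1935), a symmetric matrix with zero diagonal is a Euclidean distance matrix if and only if

$$
\mathcal E(z):=-\tfrac12\langle Qz,z\rangle\ge0\tag{1}
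$$

for every balanced real vector $z$. These are the *negative type inequalities*.

Cevallos, Eisenbrand and Zenklusen (2016) used (1) to obtain an approximation scheme for (PDSP). Spiers, Bui and Loxton (2022) observed that (1) makes every tangent plane of $f$ at a point of $K$ an upper bound for $f$ on $K$, so that the cutting plane method is exact without any convexification. They later strengthened the method by partitioning the coordinates of the vectors $v_i$ (Spiers, Bui and Loxton, 2025).

The exactness proof applies (1) only to differences of feasible points, whose entries lie in $\{0,\pm1\}$. This suggests that the method could cover many metrics, such as network distances, that have no Euclidean description. We ask: *if every tangent cut is valid, how far from Euclidean can $Q$ be?* To measure this, let $\gamma(Q)\in[1,\infty]$ be the least $\gamma$ for which some Euclidean distance matrix $Q'$ satisfies

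$$
q_{ij}\le q'_{ij}\le\gamma\,q_{ij}\qquad\text{for all }i,j.
$$

Thus $\sqrt{\gamma(Q)}$ is the Euclidean distortion of the metric $\sqrt{q_{ij}}$.

The inequalities (1) with coefficients in $\{0,\pm1\}$ are known as the *pure* negative type inequalities (see Deza and Laurent, 1997). They imply the others if points may be repeated arbitrarily often (Lennard, Tonge and Weston, 1997), but (PDSP) allows no repetition. For symmetric matrices in general, testing on $\{0,\pm1\}$-vectors determines the spectral norm only up to a logarithmic factor (Bollobás and Nikiforov, 2004; Bilu and Linial, 2006). Bourgain (1985) gives $\gamma(Q)=O(\log^2 n)$ for every instance. Charikar, Makarychev and Makarychev (2010) obtain distortion $O(\log(n/k))$ when all $k$-point subsets embed, which requires (1) for all real coefficients on those subsets. We know of no earlier bound that gains from the pure inequalities alone, even when all of them hold.

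This paper proves that valid cuts imply

$$
\gamma(Q)\le C\log^2\frac{n}{\min\{p,n-p\}}
$$

for an absolute constant $C$. In particular, a metric space that satisfies all the pure inequalities for $d^2$ embeds into Hilbert space with distortion bounded by an absolute constant. When $p/n$ stays away from $0$ and $1$, the metrics with valid cuts are therefore, up to bounded factors, exactly those that Spiers, Bui and Loxton already treat.

Section 2 relates exactness of the method to the pure inequalities. In Section 3, Theorem 1 treats bounded integer coefficients, and Theorem 2 deduces the bound above. Section 4 gives examples showing that the hypotheses are needed and that $\gamma(Q)=1$ cannot be concluded.

## 2 Cutting Plane Methodology

Put $m=\min\{p,n-p\}$. The tangent plane of $f$ at $y$ is $h(x,y)=f(y)+\langle Qy,x-y\rangle$, and expanding gives

$$
h(x,y)-f(x)=\mathcal E(x-y).\tag{2}
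$$

We say that *the cuts are valid* if $h(x,y)\ge f(x)$ for all $x,y\in K$.

Suppose that the locations also carry rewards $c\in\mathbb R^n$. The objective becomes $f_c(x)=f(x)+\langle c,x\rangle$, with tangent planes $h_c(x,y)=h(x,y)+\langle c,x\rangle$. The method of Spiers, Bui and Loxton (2022) keeps a set $A\subset K$, initially a single point, and the bound $\mathrm{LB}=\max_{y\in A}f_c(y)$. While some $x\in K$ has $\min_{y\in A}h_c(x,y)>\mathrm{LB}$, it adds such an $x$ to $A$. It then returns the best point of $A$.

**Proposition 1.** *The following are equivalent.*

1. *The cuts are valid.*
2. *Inequality (1) holds for all balanced $z\in\{0,\pm1\}^n$ with at most $2m$ nonzero entries.*
3. *For every $c$ and every starting point, the method returns a maximizer of $f_c$ over $K$.*

*Proof.* The vectors in statement 2 are exactly the differences of points of $K$. Hence statements 1 and 2 are equivalent by (2).

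That statement 1 implies statement 3 is the argument of Spiers, Bui and Loxton. No point is added twice, because $h_c(y,y)=f_c(y)\le\mathrm{LB}$ for $y\in A$. At termination, every $x\in K$ satisfies $f_c(x)\le\min_{y\in A}h_c(x,y)\le \mathrm{LB}$.

Finally, suppose $\mathcal E(x-y)<0$ for some $x,y\in K$. Take $c=-Qy$ and start at $y$. The plane $h_c(\cdot,y)$ is constant, so the method returns $y$ at once. However, $f_c(x)=f_c(y)-\mathcal E(x-y)>f_c(y)$. ∎

It is convenient to allow larger coefficients first. Let $M$ be a positive integer. A symmetric nonnegative matrix with zero diagonal is *$M$-valid* if (1) holds for all balanced integer vectors with $\|z\|_\infty\le M$. This definition does not assume a triangle inequality. If $M\ge2$, however, the coefficients $(2,-1,-1)$ give

$$
q_{jl}\le 2q_{ij}+2q_{il}.\tag{3}
$$

## 3 Embedding Results

Until the end of the proof of Theorem 1, $Q$ is any symmetric nonnegative matrix with zero diagonal.

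A *graph* $G$ is a set of pairs $e=\{i,j\}$ of locations with positive weights $w_e$. Once $e$ is oriented, we write $b_e=\mathbf 1_{\mathrm{head}(e)}-\mathbf 1_{\mathrm{tail}(e)}$, where $\mathbf 1_i$ is a coordinate vector. Note that $\mathcal E(b_e)=q_e$. The Laplacian and the cost of $G$ are

$$
L_G=\sum_{e\in G}w_eb_eb_e^{\top},\qquad q(G)=\sum_{e\in G}w_eq_e=-\tfrac12\operatorname{tr}(QL_G).
$$

For $\Delta\ge1$, a set of edges is *$\Delta$-oriented* if each location is the tail of at most $\Delta$ of them. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix.

By duality, we must prove that $L_H\preceq L_G$ forces $q(H)\le(1+\varepsilon)q(G)$. We will write $L_G-L_H$ as a sum of second moment matrices of random vectors, and round those vectors to bounded integer vectors. The difficulty is that the weights may range over arbitrarily many scales, while the total rounding error must not depend on their number.

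We use two published results.

**Fact A** (Kyng, Luh and Song, 2020, Theorem 1.4). *Let $\xi_e$ be independent real random variables with finite support, let $u_e$ be vectors, and put $\sigma^2=\|\sum_e\operatorname{Var}(\xi_e)(u_eu_e^\top)^2\|$. Then some outcome satisfies $\|\sum_e(\xi_e-\mathbb E\xi_e)u_eu_e^\top\|\le4\sigma$.*

**Fact B** (Ball and Prodromou, 2009). *For every subspace $V\subset\mathbb R^k$, there is a random vector $v\in V\cap[-1,1]^k$ such that $\mathbb E\,vv^\top$ dominates the identity on $V$.*

The first step makes the graphs sparse on every set of locations. It is a variant of the sparsification argument of Friedland and Youssef (2019), with an extra coordinate that preserves the cost.

**Lemma 1.** *Let $0<\delta<1$. Every graph $G$ has a reweighted subgraph $G'$ that can be $(128/\delta^2)$-oriented and satisfies*

$$
(1-\delta)L_G\preceq L_{G'}\preceq(1+\delta)L_G,\qquad |q(G')-q(G)|\le\delta\,q(G).
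$$

*Proof.* Let $L_G^\dagger$ be the pseudoinverse of $L_G$, and set

$$
u_e=\Big((L_G^{\dagger})^{1/2}b_e,\ \sqrt{q_e/q(G)}\Big)\in\mathbb R^{n+1},
$$

with last coordinate $0$ if $q(G)=0$. The two diagonal blocks of the positive semidefinite matrix $S=\sum_ew_eu_eu_e^\top$ are an orthogonal projection and a number at most $1$. Hence $\|S\|\le2$.

Put $\theta=\delta^2/32$ and $t_e=\theta/\|u_e\|^2$. If $w_e\ge t_e$, let $\xi_e=w_e$. Otherwise, let $\xi_e\in\{0,t_e\}$ have mean $w_e$. Then $\operatorname{Var}(\xi_e)\le w_et_e$, so $\sigma^2\le\theta\|S\|\le2\theta$. Fact A gives weights $w'_e$ with

$$
\Big\|\sum_ew'_eu_eu_e^\top-S\Big\|\le\delta.
$$

The two diagonal blocks of this estimate give the two stated approximations.

Every surviving edge has $w'_e\|u_e\|^2\ge\theta$. For a nonempty set $U$ of locations, consider $\sum_{e\subset U}w'_eu_eu_e^\top$. Its first diagonal block has rank at most $|U|-1$ and norm at most $2$, and its last diagonal entry is at most $2$. Taking the trace shows that $U$ spans at most $2|U|/\theta$ edges.

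Thus every induced subgraph has a vertex of degree at most $4/\theta=128/\delta^2$. Delete such vertices one at a time, making each the tail of its remaining edges. ∎

We next extend $M$-validity to real vectors, with an error term. The proof uses randomized pipage rounding (see Ageev and Sviridenko, 2004).

**Lemma 2.** *Let $Q$ be $M$-valid, and let $E$ be a $\Delta$-oriented edge set with $M\ge2(\Delta+1)$. If $z=\sum_{e\in E}\varphi_eb_e$, then*

$$
\mathcal E(z)\ge-\frac4M\,\|z\|_\infty\sum_{e\in E}q_e|\varphi_e|.
$$

*Proof.* The case $z=0$ is trivial. By homogeneity, we may assume $\|z\|_\infty=M/2$.

While two edges $e,e'$ with the same head have fractional values, add $t$ to $\varphi_e$ and subtract $t$ from $\varphi_{e'}$. Here $t$ has mean zero and takes two values: the first positive and the first negative value at which one of the two numbers becomes an integer. By (3), this step increases $\mathcal E$ in expectation by at most $2(q_e+q_{e'})\,\mathbb Et^2$.

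Afterwards each location is the head of at most one fractional edge. Round each such edge $e$ to an adjacent integer by a mean-zero step $t$. This increases $\mathcal E$ in expectation by $q_e\,\mathbb Et^2$.

Let $\varphi'$ and $z'$ be the final vectors. Each $\varphi'_e$ lies in $\{\lfloor\varphi_e\rfloor,\lceil\varphi_e\rceil\}$ and has mean $\varphi_e$, so $\operatorname{Var}(\varphi'_e)\le|\varphi_e|$. The increments form a martingale, and hence

$$
\mathbb E\,\mathcal E(z')\le\mathcal E(z)+2\sum_eq_e\operatorname{Var}(\varphi'_e)\le\mathcal E(z)+2\sum_eq_e|\varphi_e|.
$$

At each location, the sum over the edges having it as head changes by less than $1$. So does the value on each of the at most $\Delta$ edges having it as tail. Therefore $z'$ is a balanced integer vector with $\|z'\|_\infty\le M/2+\Delta+1\le M$, and $\mathcal E(z')\ge0$. ∎

**Lemma 3.** *For every real matrix $Z$, there is a finitely supported random vector $g$ with $\mathbb E\,gg^\top=I$ and $\|Zg\|_\infty\le\|Z\|$.*

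*Proof.* We may assume $\|Z\|=1$. Stack $Z$ on top of $(I-Z^\top Z)^{1/2}$ to obtain an isometry $U$. Let $D$ be the compact set $\{g:\|Ug\|_\infty\le1\}$.

Given a symmetric matrix $S$, let $W$ be the span of its eigenvectors with positive eigenvalues. Applying Fact B to the subspace $UW$ shows that some $g\in D\cap W$ satisfies

$$
\langle Sg,g\rangle\ge\operatorname{tr}(S|_W)\ge\operatorname{tr}S.
$$

Thus no hyperplane strictly separates $I$ from the compact convex hull of $\{gg^\top:g\in D\}$. Hence $I$ lies in this hull. ∎

Now let $G$ and $H$ be edge-disjoint graphs whose union $E$ is $\Delta$-oriented. Define $B:\mathbb R^E\to\mathbb R^n$ by $Bx=\sum_e\sqrt{w_e}\,x_eb_e$. Let $J$ be the diagonal matrix equal to $1$ on $G$ and $-1$ on $H$. Then

$$
BB^\top=L_G+L_H,\qquad BJB^\top=L_G-L_H.
$$

The following construction removes the dependence on the number of scales.

**Lemma 4.** *There are subspaces $F_k\subset F_{k+1}\subset\mathbb R^E$, $k\in\mathbb Z$, equal to $\{0\}$ for small $k$ and to $\mathbb R^E$ for large $k$, such that $JF_k=F_k$ and*

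$$
\|Bx\|\le4\sqrt\Delta\,2^k\|x\|\qquad\text{for all }x\in F_k,\tag{4}
$$

$$
\sum_{k\in\mathbb Z}2^k\operatorname{dist}(\mathbf 1_e,F_k)\le3\sqrt{w_e}\qquad\text{for all }e\in E.\tag{5}
$$

*Proof.* Partition $E$ into *stars*. A star consists of all edges of $G$ with a given head, or of all edges of $H$ with a given head.

Fix a star $S$, and let $S_k=\{e\in S:w_e\le4^k\}$. Let $a_k\in\mathbb R^S$ have entries $\sqrt{w_e}$ on $S_k$ and $0$ elsewhere. While $S_k$ is empty, put $\alpha_k=\beta_k=0$. From then on, define

$$
\alpha_k=\beta_{k-1}+a_k-a_{k-1},\qquad\beta_k=\Big(1-\frac{2^k}{\|\alpha_k\|}\Big)_+\alpha_k,
$$

with $\beta_k=0$ if $\alpha_k=0$. By induction, $0\le\beta_k\le\alpha_k\le a_k$ entrywise. In particular, $\beta_k=0$ for large $k$. Moreover,

$$
a_k-\beta_k=\sum_{l\le k}(\alpha_l-\beta_l),\qquad\text{and so}\qquad\|a_k-\beta_k\|\le2^{k+1}.\tag{6}
$$

Let $F_k^S$ consist of the vectors supported on $S_k$ and orthogonal to $\beta_k$. A vector in $F^S_{k-1}$ is orthogonal to both $\beta_{k-1}$ and $a_k-a_{k-1}$. It is therefore orthogonal to $\alpha_k$ and to $\beta_k$, so the spaces are nested. Set $F_k=\bigoplus_SF_k^S$. Since $J$ is constant on each star, $JF_k=F_k$.

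To prove (4), let $x\in F_k$ and split $Bx$ into the contributions at heads and at tails. A star $S$ contributes $\langle a_k,x|_S\rangle=\langle a_k-\beta_k,x|_S\rangle$ at its head. By (6), this is at most $2^{k+1}\|x|_S\|$ in absolute value. Each location is the head of at most two stars, so the head part has norm at most $2\sqrt2\cdot2^k\|x\|$. The tail part has norm at most $\sqrt\Delta\,2^k\|x\|$ by the Cauchy–Schwarz inequality. Adding the two bounds gives (4).

To prove (5), let $e\in S$. The indices $k$ with $e\notin S_k$ have $2^k<\sqrt{w_e}$, and they contribute at most $2\sqrt{w_e}$ in total. If $e\in S_k$ and $\beta_k=0$, the distance is zero. If $e\in S_k$ and $\beta_k\ne0$, then

$$
2^k\operatorname{dist}(\mathbf 1_e,F_k)=2^k\frac{\beta_k(e)}{\|\beta_k\|}=2^k\frac{\alpha_k(e)}{\|\alpha_k\|}=\alpha_k(e)-\beta_k(e).
$$

By (6), these terms sum to at most $\sqrt{w_e}$. ∎

**Proposition 2.** *Let $G$ and $H$ be as above, and let $Q$ be $M$-valid with $M\ge2(\Delta+1)$. If $L_G-L_H\succeq\delta(L_G+L_H)$ for some $0<\delta\le1$, then*

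$$
q(G)-q(H)\ge-\frac{304\sqrt\Delta}{\delta M}\,\big(q(G)+q(H)\big).
$$

*Proof.* We first make $J$ positive definite, as in Finsler's lemma. Let $\Pi$ be the orthogonal projection onto $\ker B$, and put $Y=J+(4/\delta)\Pi$. Then $BY=BJ$.

Write $x\in\mathbb R^E$ as $y+y'$, with $y$ in the range of $B^\top$ and $y'\in\ker B$. The hypothesis gives $\langle Jy,y\rangle\ge\delta\|y\|^2$. Hence

$$
\langle Yx,x\rangle\ge\delta\|y\|^2-2\|y\|\|y'\|+\Big(\frac4\delta-1\Big)\|y'\|^2\ge\frac\delta2\|x\|^2,
$$

and so $(\delta/2)I\preceq Y\preceq(5/\delta)I$.

Take the subspaces of Lemma 4. For each of the finitely many $k$ with $F_k\ne F_{k-1}$, let the columns of $T_k$ form a $Y$-orthonormal basis of the $Y$-orthogonal complement of $F_{k-1}$ in $F_k$. Then

$$
\sum_kT_kT_k^\top=Y^{-1},\qquad\|T_k\|\le\sqrt{2/\delta},\qquad\|YT_k\|\le\sqrt{5/\delta}.
$$

Put $Z_k=BYT_k=BJT_k$. It follows that

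$$
\sum_kZ_kZ_k^\top=BYB^\top=L_G-L_H.\tag{7}
$$

The columns of $JT_k$ lie in $F_k$, so (4) gives

$$
\|Z_k\|\le4\sqrt\Delta\,2^k\sqrt{2/\delta}.\tag{8}
$$

Choose $g_k$ for $Z_k$ by Lemma 3. Then $Z_kg_k=\sum_e\varphi_{k,e}b_e$, where $\varphi_{k,e}=\sqrt{w_e}\,\langle YT_kg_k,\mathbf 1_e\rangle$. Since $(YT_k)^\top$ vanishes on $F_{k-1}$,

$$
\mathbb E|\varphi_{k,e}|\le\sqrt{w_e}\,\|(YT_k)^\top\mathbf 1_e\|\le\sqrt{w_e}\,\sqrt{5/\delta}\,\operatorname{dist}(\mathbf 1_e,F_{k-1}).\tag{9}
$$

Combining (7), Lemma 2, (8) and (9), we obtain

$$
q(G)-q(H)=\sum_k\mathbb E\,\mathcal E(Z_kg_k)\ge-\frac{16\sqrt{10\Delta}}{\delta M}\sum_eq_e\sqrt{w_e}\sum_k2^k\operatorname{dist}(\mathbf 1_e,F_{k-1}).
$$

By (5), the inner sum is at most $6\sqrt{w_e}$. The result follows because $96\sqrt{10}<304$. ∎

We can now prove Schoenberg's theorem with bounded integer coefficients.

**Theorem 1.** *Let $0<\varepsilon\le1$ and $M\ge10^7/\varepsilon^3$. Every $M$-valid matrix $Q$, of any size, satisfies $\gamma(Q)\le1+\varepsilon$.*

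*Proof.* We begin with the duality argument of Linial, London and Rabinovich (1995). Suppose that the closed convex cone of Euclidean distance matrices misses the box $\{Q':q_e\le q'_e\le(1+\varepsilon)q_e\text{ for all }e\}$. Then some functional $\sum_ec_eq'_e$ is nonnegative on the cone and negative on the box.

Let $G$ and $H$ be the graphs formed by the positive and the negative coefficients, with weights $|c_e|$. Testing the functional on the matrices $[(u_i-u_j)^2]$, $u\in\mathbb R^n$, and on a vertex of the box gives

$$
L_H\preceq L_G,\qquad q(H)>(1+\varepsilon)\,q(G).\tag{10}
$$

Put $\delta=\varepsilon/12$ and $\kappa=(1+\delta)/(1-\delta)$. Since $\kappa^4$ is convex in $\delta$ and $(13/11)^4<2$, we have $\kappa^4\le1+\varepsilon$.

Apply Lemma 1 to obtain $G'$ and $H'$, and multiply the weights of $G'$ by $\kappa^2$ to obtain $G''$. The union of $G''$ and $H'$ is $\Delta$-oriented with $\Delta=256/\delta^2$. Also $L_{H'}\preceq\kappa L_{G'}=\kappa^{-1}L_{G''}$, which is equivalent to

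$$
L_{G''}-L_{H'}\succeq\delta\,(L_{G''}+L_{H'}).
$$

The choice of $M$ gives $M\ge5000/\delta^3$. Hence $M\ge2(\Delta+1)$ and $304\sqrt\Delta/(\delta M)\le\delta$, and Proposition 2 yields $q(H')\le\kappa\,q(G'')$. Therefore

$$
q(H)\le\frac{q(H')}{1-\delta}\le\frac{\kappa^3q(G')}{1-\delta}\le\kappa^4q(G),
$$

which contradicts (10). ∎

We return to (PDSP). Each location can be selected only once, but nearby locations can stand in for copies of it. This lets us apply Theorem 1 to a net of locations. The passage from the net to the whole space follows the division into a global and a local map used by Charikar, Makarychev and Makarychev (2010). The global map is an extension by a partition of unity (compare Lee and Naor, 2005), and the local map is that of Bourgain (1985).

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $d$ be any metric on $n$ locations, let $r\in(0,2]$, and let $q_{ij}=d(i,j)^r$. If the cuts for (PDSP) are valid, then*

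$$
\gamma(Q)\le C\log^2\frac{n}{\min\{p,n-p\}}.
$$

*Proof.* The function $\rho=d^{r/2}$ is a metric with $\rho(i,j)^2=q_{ij}$. In this proof, $x,x',y$ denote locations, and all balls are taken with respect to $\rho$.

Put $M=10^7$, and let $N=2^T$ be the least power of two with $N\ge Mn/(2m)$. Since $n/m\ge2$, we have $N\ge M$ and $T=O(\log(n/m))$. It suffices to embed $\rho$ into Hilbert space with distortion $O(T)$. If $N>n$, this follows from Bourgain's theorem that every $n$-point metric embeds with distortion $O(\log n)$. So assume $N\le n$.

For $0\le t\le T$, let $R_t(x)$ be the least radius of a closed ball about $x$ containing at least $2^t$ locations. Write $R(x)=R_T(x)$. The function $R$ is positive and $1$-Lipschitz.

*Step 1: embedding a net.* Scan the locations in nondecreasing order of $R$. Make $x$ a *centre* if its distance from every earlier centre exceeds $4R(x)$. Distinct centres $c,c'$ then satisfy

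$$
\rho(c,c')>4\max\{R(c),R(c')\},
$$

and every $x$ has a centre $c(x)$ with $\rho(x,c(x))\le4R(x)$.

For each centre $c$, choose a set $X_c$ of $N$ locations within distance $R(c)$ of $c$. These sets are disjoint, so there are at most $n/N$ centres. For $c\ne c'$, let $\bar q_{cc'}$ be the average of $q$ over $X_c\times X_{c'}$, and put $\bar q_{cc}=0$. Then

$$
\tfrac12\rho(c,c')\le\sqrt{\bar q_{cc'}}\le\tfrac32\rho(c,c').
$$

We claim that $[\bar q_{cc'}]$ is $M$-valid. Let $z$ be a balanced integer vector on the centres with $\|z\|_\infty\le M$. Independently for each $c$, choose $|z_c|$ elements of $X_c$ uniformly without replacement, and give them the value $\operatorname{sign}(z_c)$. Give all other locations the value $0$.

The resulting vector $\tilde z\in\{0,\pm1\}^n$ is balanced and has at most $Mn/N\le2m$ nonzero entries. Pairs within a single $X_c$ contribute nonpositively to $\mathcal E(\tilde z)$. By Proposition 1,

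$$
0\le\mathbb E\,\mathcal E(\tilde z)\le-\sum_{c<c'}\bar q_{cc'}z_cz_{c'},
$$

which proves the claim. Theorem 1 with $\varepsilon=1$, followed by a rescaling, now gives vectors $v_c$ with

$$
\tfrac15\rho(c,c')\le\|v_c-v_{c'}\|\le\rho(c,c').
$$

*Step 2: the global map.* Define

$$
s_y(x)=1-\frac{\min\{\rho(x,y),R(x)\}}{R(x)},\qquad\omega_y(x)=N^{s_y(x)}-1,
$$

$$
\lambda_y(x)=\frac{\omega_y(x)}{\|\omega(x)\|_1},\qquad\Phi(x)=\sum_y\lambda_y(x)\,v_{c(y)}.
$$

The vector $\omega(x)$ has at most $N-1$ nonzero entries, and $\|\omega(x)\|_1\ge\omega_x(x)=N-1$. If $\omega_y(x)>0$, then $\rho(x,y)<R(x)$ and $R(y)\le2R(x)$, so $\rho(x,c(y))\le9R(x)$. In particular, $\|\Phi(x)-v_{c(x)}\|\le13R(x)$.

Fix $x\ne x'$ with $R_*:=R(x)\ge R(x')$, and put $\ell=\rho(x,x')$. The numerator and denominator of the fraction in $s_y$ are $1$-Lipschitz, and the fraction is at most $1$. Hence $|s_y(x)-s_y(x')|\le2\ell/R_*$. Applying the mean value theorem and summing over the two supports gives

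$$
\|\omega(x)-\omega(x')\|_1\le\frac{2\ell\ln N}{R_*}\Big(2(N-1)+\|\omega(x)\|_1+\|\omega(x')\|_1\Big)\le\frac{8T\ell}{R_*}\max\{\|\omega(x)\|_1,\|\omega(x')\|_1\}.
$$

It follows that $\|\lambda(x)-\lambda(x')\|_1\le\min\{2,\,16T\ell/R_*\}$.

Every $y$ in either support has $\|v_{c(y)}-v_{c(x)}\|\le13R_*+\ell$. Since $\lambda(x)-\lambda(x')$ is balanced,

$$
\|\Phi(x)-\Phi(x')\|\le(13R_*+\ell)\,\|\lambda(x)-\lambda(x')\|_1\le210\,T\ell.\tag{11}
$$

In the other direction,

$$
\|\Phi(x)-\Phi(x')\|\ge\|v_{c(x)}-v_{c(x')}\|-26R_*\ge\frac{\ell-8R_*}5-26R_*\ge\frac\ell5-28R_*.\tag{12}
$$

*Step 3: the local map.* For $1\le t\le T$, let $U_t$ contain each location independently with probability $2^{-t}$. Interpret $\rho(x,\emptyset)$ as the diameter. The map

$$
\Psi(x)=\sqrt T\,\big(\rho(x,U_t)\big)_{t=1}^T
$$

into the Hilbert space of square-integrable random vectors is $T$-Lipschitz.

Put $\sigma_t=\min\{\ell/2,\max\{R_t(x),R_t(x')\}\}$, so that $\sigma_0=0$ and $\sigma_T=\min\{\ell/2,R_*\}$. Suppose $\sigma_t>\sigma_{t-1}$. Then the open ball of radius $\sigma_t$ about one of $x,x'$ has fewer than $2^t$ points. The closed ball of radius $\sigma_{t-1}$ about the other has at least $2^{t-1}$ points, and the two balls are disjoint.

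The set $U_t$ misses the first ball and meets the second with probability at least $\frac14\cdot\frac13$. Thus

$$
\mathbb E\,|\rho(x,U_t)-\rho(x',U_t)|\ge\frac{\sigma_t-\sigma_{t-1}}{12}.
$$

Summing over $t$ and applying the Cauchy–Schwarz inequality gives

$$
\|\Psi(x)-\Psi(x')\|\ge\tfrac1{12}\min\{\ell/2,R_*\}.\tag{13}
$$

By (11), the map $(\Phi,\Psi)$ is $211T$-Lipschitz. If $\ell\ge280R_*$, it separates $x$ and $x'$ by at least $\ell/10$, by (12). Otherwise it separates them by at least $\ell/3360$, by (13). Its distortion is therefore $O(T)$. ∎

## 4 Examples

We first show that neither theorem can conclude that $Q$ is exactly Euclidean.

**Proposition 3.** *On the locations $0,1,\dots,k$, where $k\ge2$, let $q_{0j}=1-1/M$ and $q_{jl}=2$ for distinct $j,l\ge1$. Then $Q$ is $M$-valid. If $M\ge2$, then*

$$
\gamma(Q)\ge\frac{1-1/k}{1-1/M},
$$

*and if $M=1$, then $\gamma(Q)=\infty$.*

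*Proof.* For balanced $z$ we have $\mathcal E(z)=\sum_{j\ge1}z_j^2-z_0^2/M$. If $z$ is an integer vector with $|z_0|\le M$, then $\sum_{j\ge1}z_j^2\ge|z_0|\ge z_0^2/M$. Hence $Q$ is $M$-valid.

Let $Q'$ be a Euclidean distance matrix lying entrywise between $Q$ and $\gamma Q$. Applying (1) to $Q'$ and the vector $(k,-1,\dots,-1)$ gives $\gamma k^2(1-1/M)\ge k(k-1)$. ∎

Letting $k\to\infty$ shows that Theorem 1 needs $M\ge1/\varepsilon$. The case $M=1$ shows that the triangle inequality cannot be dropped from Theorem 2.

For $M=2$, the matrix $2Q$ consists of the squared path distances in a star network. The cutting plane method is then exact for every $p$ and all rewards, although for $k\ge3$ the objective is not concave on the convex hull of $K$. Here $\liminf_{k\to\infty}\gamma(Q)\ge2$.

Some dependence on $p$ is also necessary. Let $d$ be the path metric of a bounded-degree expander. In any Euclidean distance matrix, the average entry is at most a constant times the average over the edges of the expander (see Linial, London and Rabinovich, 1995). Hence $\gamma(Q)=\Omega(\log^rn)$. Yet for $r=1$ and $p=2$ the cuts are valid for every metric, because

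$$
q_{ab}+q_{cd}\le q_{ac}+q_{ad}+q_{bc}+q_{bd}
$$

is an average of triangle inequalities.

When $p/n$ stays away from $0$ and $1$, Theorem 2 shows that the cuts fail on all large expanders, for every fixed $r$. They also fail for every metric within a bounded factor of the path metric.

## 5 Conclusions and future work

Spiers, Bui and Loxton (2022) suggested looking for problems that are concave on their discrete feasible set but not on its relaxation. Within (PDSP), such instances exist, and star networks are an example. Theorem 2 limits what they can offer: when a fixed proportion of the locations is selected, each of them is a bounded multiplicative perturbation of a Euclidean instance. Theorem 1 shows that the perturbation tends to zero, uniformly in $n$, as larger integer coefficients are allowed.

The constants obtained here are very large, and we have not determined the best dependence on $p$. The least $M$ for which Theorem 1 holds lies between the orders $\varepsilon^{-1}$ and $\varepsilon^{-3}$. It would also be interesting to know whether the star, with its limiting factor $2$, is the worst metric satisfying all the pure inequalities.
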